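# Matrix Scaling by Cost Scaling and Newton's Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a nonnegative $n\times n$ matrix whose zero pattern admits prescribed positive row and column sums with total $h$. We want to reach these sums by applying positive multipliers to the rows and columns of $A$.

We achieve an absolute error of $\varepsilon\le h/4$ with $O(n^3(\log n+\log\log\frac h\varepsilon))$ arithmetic operations and comparisons, whatever the entries of $A$. This improves the $O(n^4(\log n+\log\frac h\varepsilon))$ bound of Rote and Zachariasen by a factor of $n$, and exponentially in its dependence on the accuracy. The algorithm is deterministic, and on rational input its numbers have polynomial length. With these operations, the doubly logarithmic dependence is optimal.

If rounding is allowed as an operation, the integer version of the problem, known from biproportional elections, can be solved exactly in $O(n^4+n^3\log\log h)$ steps, or in $O(n^{3.5}\log^{1.5}n+n^3\log\log h)$ expected steps.

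## 1 Introduction

**The Problem.** We are given an $n\times n$ matrix $A=(a_{ij})\ge0$ with $n\ge2$, and positive targets $r_i$ and $s_j$ with $\sum_i r_i=\sum_j s_j=h$. A *scaling* of $A$ is a matrix $y_{ij}=a_{ij}\lambda_i\mu_j$, given by positive multipliers $\lambda_i$ and $\mu_j$. It has *error at most $\varepsilon$* if

$$\Big|\sum_{j}y_{ij}-r_i\Big|\le\varepsilon\quad\text{and}\quad\Big|\sum_{i}y_{ij}-s_j\Big|\le\varepsilon \tag{1}$$

for all rows and columns. It is *exact* if (1) holds with $\varepsilon=0$.

We call an instance *feasible* if the targets are the sums of some nonnegative matrix that vanishes wherever $A$ does. By compactness, this is necessary for the existence of scalings with arbitrarily small error. Our algorithms begin by testing it.

A *step* is an addition, subtraction, multiplication, division or comparison of real numbers. Rounding is used only for the integer problem. Logarithms occur only in the analysis, and they are binary.

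**Bounds that are Independent of the Entries.** The speed of Sinkhorn's classical iteration [21] depends on the numbers $a_{ij}$. Linial, Samorodnitsky and Wigderson [15] gave the first algorithm whose number of steps is polynomial in $n$ and $\log\frac h\varepsilon$ alone. Rote and Zachariasen [20] obtained

$$O\big(n^4(\log n+\log\tfrac h\varepsilon)\big)$$

steps by applying capacity scaling to a flow problem with convex costs. Dadush and Ramachandran [8] later reduced the method of [15] to $O(n^3\log\frac n\varepsilon)$ iterations, each of which passes over the matrix. The bound of [20] is the best one of this kind that we have seen stated.

**Other Algorithms.** For a matrix with $m$ nonzero entries, Cohen, Mądry, Tsipras and Vladu [7] achieve the bounds $\tilde O(m\log\kappa\log^2\frac1\varepsilon)$ and $\tilde O(m^{3/2}\log\frac1\varepsilon)$, where $\kappa$ measures the spread of the multipliers; see also [3]. Chen et al. [6] need only $m^{1+o(1)}$ time when the data and the accuracy are quasi-polynomially bounded. Wice [24] has recently solved minimum-cost flow with polynomially bounded integer data in near-linear expected time.

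For moderate data and moderate accuracy, these methods are much faster than ours. However, their bounds depend on the magnitude of the data, and they either restrict the number of digits or grow at least linearly with it.

Quadratic convergence is known as an asymptotic property. Fürer [9] proves it for doubly stochastic scaling when an exact scaling exists. The difficulty is to bound the time until it sets in, because the scaled matrix may have arbitrarily small entries. For the different problem of scaling a symmetric $M$-matrix, Liu, Sidford and Tu [16] solve $\tilde O(\log^2\kappa+\log\log\frac1\varepsilon)$ linear systems, where $\kappa$ is now the condition number.

**The Integer Problem.** Here the targets are integers. We ask for a nonnegative integer matrix $x$ with exactly these sums, together with a scaling $y$ such that

$$y_{ij}-1\le x_{ij}\le y_{ij}. \tag{2}$$

This is a model for assigning seats to parties and districts, due to Balinski and Demange [4]. It is equivalent to a minimum-cost flow problem [10, 20], and Rote and Zachariasen solve it in $O(n^4\log h)$ steps.

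**Our Contribution.** We scale every feasible instance to an error $\varepsilon\le h/4$ in $O(n^3(\log n+\log\log\frac h\varepsilon))$ steps (Theorem 1 in Section 3). Thus, any polynomial number of digits costs only $O(n^3\log n)$ steps. On rational input, the numbers keep polynomial length without any rounding (Theorem 6). The improvement concerns the number of steps; we do not claim a better bit complexity.

For feasible integer instances, we replace the factor $\log h$ by an additive term $n^3\log\log h$, and with randomization we also lower the exponent 4 (Theorems 2 and 3 in Section 4).

Section 5 shows that the dependence on $\varepsilon$ is optimal for our set of operations, already for $n=2$. It also treats the case $\varepsilon=0$. If an instance with $\beta$-bit integer data has an exact scaling, then $O(n^4+n^3\log\beta)$ steps, on exponentially long numbers, suffice to compare its entries exactly with $\beta$-bit fractions.

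The flow costs are logarithms. If we scale the costs instead of the capacities, a doubly logarithmic number of phases therefore leads to a small *relative* error on every arc. This part uses known tools: Orlin's algorithm [19], and the method of Goldberg and Tarjan [11] in its version for convex costs [5]. Continued to the end, it would take $O(n^3\log\frac{nh}\varepsilon)$ steps.

The main new point is that one can stop at a relative error of order $1/n^2$. What remains is a quadratic equation on which Newton's method converges quadratically from the start, regardless of the data.

## 2 Scaling the Costs

Let $G$ be the directed graph whose $N=2n$ vertices are the rows and the columns. It has an arc $e=(v,w)$ from row $v$ to column $w$ for each positive entry $a_e$. We regard a matrix that vanishes wherever $A$ does as a flow in $G$.

For a vector $x$ on the arcs, $\partial x(v)$ denotes the outflow of $v$ minus its inflow. The *supply* $b_v$ is $r_i$ for row $i$ and $-s_j$ for column $j$. The *potential* $\pi_v$ is $\lambda_i$ for row $i$ and $1/\mu_j$ for column $j$. Then a scaling has the form

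$$y_e=a_e\pi_v/\pi_w\qquad\text{for }e=(v,w),$$

and (1) becomes $\|\partial y-b\|\le\varepsilon$. Throughout, $\|\cdot\|$ is the maximum norm or the operator norm induced by it.

We first remove the influence of the entries.

**Lemma 1.** *In $O(n^3\log n)$ steps, we can either recognize that the instance is infeasible, or find a scaling $y$ and a flow $x$ with $\|\partial x-b\|\le\varepsilon/2$ and*

$$1\le x_e/y_e\le1+2nh/\varepsilon\quad\text{for all arcs }e.$$

*Proof.* Consider the problem of minimizing $\sum_e x_e\log(1/a_e)$ subject to $\partial x=b$ and $x\ge0$. Orlin's algorithm [19] solves such an uncapacitated flow problem with $O(N\log N)$ runs of Dijkstra's algorithm, in $O(n^3\log n)$ steps in total. It only adds, subtracts and compares costs and dual variables. We can therefore store their exponentials, and multiply, divide and compare these instead.

For a feasible instance we obtain an optimal flow $x^0$ and optimal dual variables. The latter define a scaling whose entries are at most 1, with equality whenever $x^0_e>0$. Let $y$ be this scaling multiplied by $\varepsilon/(2n)$, and put $x:=x^0+y$. Every row and column sum of $y$ is at most $\varepsilon/2$. The bound on $x_e/y_e$ follows from $x^0_e\le h$. $\square$

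From now on we aim at the perturbed supplies $b':=\partial x$, with $x$ from Lemma 1. We call a scaling $y$ *$\theta$-good* if some flow $x$ with $\partial x=b'$ satisfies

$$1/\theta\le x_e/y_e\le\theta\quad\text{for all arcs }e. \tag{3}$$

The next lemma is one phase of cost scaling [5, 11], in multiplicative form. We give the proof because it is essential that the sizes of the flow values play no role.

**Lemma 2.** *Let $\theta>1$. From a $\theta^2$-good scaling, we can compute a $\theta$-good scaling and its flow in $O(n^3)$ steps.*

*Proof.* Let $\bar y$ be the given scaling and $\bar x$ its flow. We start with $x=y=\bar y$ and maintain (3), while reducing all *excesses* $b'_v-\partial x(v)$ to zero.

An arc $e=(v,w)$ is *open from $v$ to $w$* if $x_e<y_e$, and *open from $w$ to $v$* if $x_e>y_e$. Two operations apply to a vertex $v$ with positive excess.

- *Push.* If an arc $e$ is open from $v$, move $x_e$ towards $y_e$ until they are equal or the excess of $v$ is zero.
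- *Raise.* If no arc is open from $v$, multiply $\pi_v$ by $\theta$.

A push preserves (3) and opens no arc. A raise moves $x_e/y_e$ from $[1,\theta]$ to $[1/\theta,1]$ if $v$ is the tail of $e$, and from $[1/\theta,1]$ to $[1,\theta]$ if $v$ is the head. Hence it preserves (3), and afterwards no arc is open towards $v$.

Let $k_v$ be the number of raises of $v$ so far. We have $y_e=\theta^{k_v-k_w}\bar y_e$ for $e=(v,w)$. A nonnegative excess never becomes negative, so vertices with negative excess have not been raised.

The vector of excesses is $\partial(\bar x-x)$. By flow decomposition, every vertex with positive excess has a simple path to a vertex with negative excess, on which forward arcs have $x_e<\bar x_e$ and backward arcs have $x_e>\bar x_e$. Let $v,w$ be consecutive on this path. For a forward arc $e=(v,w)$ we get

$$y_e\le\theta x_e<\theta\bar x_e\le\theta^3\bar y_e,$$

and for a backward arc $e=(w,v)$ we get

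$$y_e\ge x_e/\theta>\bar x_e/\theta\ge\bar y_e/\theta^3.$$

In both cases $k_v\le k_w+2$. It follows that no vertex is raised more than $2N$ times.

We keep the vertices in a list in which arcs are open only from earlier to later vertices. A *sweep* goes through the list and pushes away the positive excess of each vertex. If a vertex has to be raised, we raise it, move it to the front, and start a new sweep. This preserves the property of the list.

A sweep that reaches the end leaves no positive excess. Since the excesses sum to zero, we then have $\partial x=b'$.

There are at most $2N^2+1$ sweeps. Each contains at most $N$ pushes that exhaust an excess. Every other push closes an arc, and an arc can become open from $v$ only when $v$ is raised. Between two raises of $v$, a pointer therefore needs to run only once through the arcs at $v$. Altogether this takes $O(N^3)$ steps. $\square$

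We set

$$\eta:=\frac1{200N^2},\qquad \theta_k:=(1+\eta)^{2^k}.$$

By repeated squaring we find the first $K$ with $\theta_K\ge1+2nh/\varepsilon$. Since $(1+\eta)^{1/\eta}\ge2$, we have

$$2^K=O\big(n^2\log\tfrac{nh}\varepsilon\big). \tag{4}$$

The scaling of Lemma 1 is $\theta_K$-good. We apply Lemma 2 with $\theta=\theta_{K-1},\dots,\theta_0$ and obtain:

**Lemma 3.** *For a feasible instance and $0<\varepsilon\le h/4$, a $(1+\eta)$-good scaling can be found in $O(n^3(\log n+\log\log\frac h\varepsilon))$ steps.* $\square$

## 3 A Quadratic Equation for the Correction

We fix the scaling $y$ of Lemma 3 and write its flow as $x_e=y_e(1+\xi_e)$, where $\|\xi\|\le\eta$. Let $L$ be the Laplacian matrix of $G$ with weights $y$. In other words, for a vector $d$ on the vertices, $Ld=\partial f$, where $f_e=y_e(d_v-d_w)$ for $e=(v,w)$.

We choose a root in each connected component of $G$, ignoring directions. For a vector $z$ on the arcs, let $yz$ denote the entrywise product. The vector $\partial(yz)$ sums to zero on each component. Hence the system

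$$Ld=\partial(yz) \tag{5}$$

has a unique solution that vanishes at the roots. We denote it by $d=Tz$.

The matrix $L$ can be arbitrarily ill-conditioned, but the linear map $T$ is always bounded. Such bounds are known from weighted least squares, see Vavasis [23].

**Lemma 4.** $\|Tz\|\le N\|z\|$.

*Proof.* Let $t<t'$ be consecutive values of $d=Tz$ within one component. Let $W$ be the set of vertices of this component with $d_v\ge t'$, and let $Y>0$ be the total weight of the arcs that enter or leave $W$.

We add the equations (5) over $W$. On the left, each of these arcs contributes $y_e|d_v-d_w|\ge y_e(t'-t)$. On the right, it contributes at most $y_e\|z\|$. All other arcs contribute nothing. Thus $(t'-t)Y\le\|z\|Y$.

The component has fewer than $N$ such gaps, and one of its values is 0. $\square$

We look for a correction $d$ with $\|d\|<1$ that multiplies each row $v$ by $1+d_v$ and each column $w$ by $1-d_w$. The new scaling is

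$$y^d_e=y_e\,(1+d_v-d_w-d_vd_w).$$

Define a symmetric bilinear map by $Q(d,d'):=Tz$, where $z_e=\frac12(d_vd'_w+d'_vd_w)$. Since $b'=\partial y+\partial(y\xi)$, equation (5) gives the identity

$$\partial y^d-b'=L\,F(d),\qquad\text{where } F(d):=d-T\xi-Q(d,d). \tag{6}$$

By Lemma 4,

$$\|T\xi\|\le N\eta\quad\text{and}\quad\|Q(d,d')\|\le N\|d\|\,\|d'\|. \tag{7}$$

These bounds no longer involve the data.

The derivative of $F$ is $J(d)=I-2Q(d,\cdot)$. We solve $F(d)=0$ by the variant of Newton's method due to Ulm and Hald, see [12], which carries along an approximate inverse $H$ of the derivative. It needs no divisions, and this will keep the numbers short. We start with $d^0=0$ and $H_0=I$, and set

$$d^{k+1}=d^k-H_kF(d^k),\qquad H_{k+1}=H_k\big(2I-J(d^{k+1})H_k\big). \tag{8}$$

**Lemma 5.** *Let $\rho_k:=\max\{N\|F(d^k)\|,\ \|I-J(d^k)H_k\|\}$. For all $k\ge0$,*

$$\rho_k\le\tfrac1{100}\,2^{-2^k}\quad\text{and}\quad N\|d^k\|\le2\sum_{l<k}\rho_l\le\tfrac1{50}.$$

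*Proof.* We have $\rho_0\le N^2\eta=\frac1{200}$. Assume that the claims hold up to $k$, and put $E:=I-J(d^k)H_k$.

By (7), $\|I-J(d^k)\|\le\frac1{25}$. Hence $H_k=J(d^k)^{-1}(I-E)$ has norm at most 2, and the increment $g:=-H_kF(d^k)$ satisfies $N\|g\|\le2\rho_k$. This gives the second claim for $k+1$.

Since $F$ is quadratic,

$$F(d^{k+1})=E\,F(d^k)-Q(g,g),$$

and so $N\|F(d^{k+1})\|\le5\rho_k^2$. Moreover, $J(d^{k+1})=J(d^k)-2Q(g,\cdot)$, which implies

$$\|I-J(d^{k+1})H_k\|\le\rho_k+2N\|g\|\,\|H_k\|\le9\rho_k.$$

By (8), $I-J(d^{k+1})H_{k+1}$ is the square of this matrix. Therefore $\rho_{k+1}\le81\rho_k^2\le\frac1{100}2^{-2^{k+1}}$. $\square$

We stop at the first $k$ with $2^{-2^k}\le\varepsilon/h$, that is, at $k=\lceil\log\log\frac h\varepsilon\rceil$. The row and column sums of $y$ are at most $(1+\eta)(h+\varepsilon/2)\le2h$, so $\|L\|\le4h$. By (6) and Lemma 5, the scaling $y^{d^k}$ is within $\varepsilon/2$ of the supplies $b'$, and hence within $\varepsilon$ of $b$.

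To implement (8), we invert $L$ once, with the roots deleted. For given $d$, the right-hand side of the system (5) that defines $Q(d,d')$ is linear in $d'$, and its $N\times N$ matrix can be written down in $O(n^2)$ steps. Each iteration thus needs a constant number of matrix products. Together with Lemma 3, this proves our main result.

**Theorem 1.** *For every feasible instance and every $0<\varepsilon\le h/4$, a scaling with error at most $\varepsilon$ can be computed deterministically in*

$$O\big(n^3(\log n+\log\log\tfrac h\varepsilon)\big)$$

*steps.* $\square$

## 4 Scaling to Integers

In this section, rounding down also counts as a step.

We recall some standard facts about flows with convex costs [2]. Suppose that arc $e=(v,w)$ carries an integer flow $z_e$ between the bounds $l_e$ and $u_e$. For $l_e<t\le u_e$, raising $z_e$ from $t-1$ to $t$ costs $c_e(t)$, where $c_e(t)$ increases with $t$. For given potentials, define

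$$z_e^-:=l_e+\#\{t: c_e(t)<\log\tfrac{\pi_v}{\pi_w}\},\qquad z_e^+:=l_e+\#\{t: c_e(t)\le\log\tfrac{\pi_v}{\pi_w}\}.$$

A flow that meets the supplies is optimal if and only if, for some potentials,

$$z^-\le z\le z^+. \tag{9}$$

For $l_e=0$, $u_e=\infty$ and $c_e(t)=\log(t/a_e)$, condition (9) is the rounding rule (2). This is the flow model of [20].

The following lemma summarizes the method of successive shortest paths, see [2] and [20, Lemma 1]. As before, we run it multiplicatively.

**Lemma 6.** *Suppose that the flow problem is feasible, and that we know potentials and an integer flow satisfying (9) whose positive excesses sum to $\Delta$. Then an optimal flow and its potentials are obtained by $\Delta$ unit augmentations along simple paths, each taking $O(n^2)$ steps.* $\square$

We start from the continuous solution, in the spirit of the proximity results of Hochbaum and Shanthikumar [13]. Let $y$ be the scaling of Theorem 1 for $\varepsilon=\frac14$. The flow $\lfloor y\rfloor$ satisfies (2), and each of its $2n$ sums is wrong by at most $n+\frac14$. The positive excesses make up half of the total deviation, so $\Delta\le2n^2$. A feasible instance with integer targets has a feasible integer flow, and Lemma 6 yields:

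**Theorem 2.** *Every feasible instance of the integer problem can be solved deterministically in $O(n^4+n^3\log\log h)$ steps.* $\square$

The term $n^4$ arises because the $n^2$ rounding errors may all have the same sign. We now make them cancel. We use a sequence of coarser problems, as in [20], but with random offsets. The device of keeping every second element of a sorted list, with a random parity, is known from quantile summaries [1].

By the argument above, some optimal flow is within $2n^2$ of $\lfloor y\rfloor$ on every arc. With one maximum flow computation, in $O(n^3)$ steps, we find an integer flow $\bar x\ge0$ with $\partial\bar x=b$ in the same range. It remains to solve the circulation problem $P^0$ given by $\partial z=0$ and

$$l_e=-\min\{\bar x_e,4n^2\},\qquad u_e=4n^2,\qquad c_e(t)=\log\frac{\bar x_e+t}{a_e}.$$

If $z$ is optimal for $P^0$, then $\bar x+z$ is optimal for the original flow problem. The Bellman–Ford algorithm then supplies its potentials in $O(n^3)$ steps.

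From $P^k$ we derive a circulation problem $P^{k+1}$, whose data we mark by primes. We draw independent fair bits $\sigma_e\in\{0,1\}$ and put

$$l'_e=\Big\lfloor\frac{l_e+\sigma_e}2\Big\rfloor,\qquad u'_e=\Big\lfloor\frac{u_e+\sigma_e}2\Big\rfloor,\qquad c'_e(t)=c_e(2t-\sigma_e).$$

The zero flow remains feasible. To access the costs of $P^k$ in constant time, it suffices to store one offset per arc. For all potentials, the definitions give

$$z_e'^{\,\pm}=\Big\lfloor\frac{z_e^\pm+\sigma_e}2\Big\rfloor. \tag{10}$$

**Lemma 7.** *From optimal potentials for $P^{k+1}$, we can solve $P^k$ in $O(n^{3.5}\sqrt{\log n})$ expected steps.*

*Proof.* We keep the potentials. By a maximum flow computation, we choose an integer flow $z$ for $P^k$ that satisfies (9) and minimizes the sum $\Delta$ of the positive excesses. The max-flow min-cut theorem gives $\Delta=\max_W\Phi(W)$, where $W$ ranges over the vertex sets and

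$$\Phi(W):=\sum_{e\text{ enters }W}z_e^--\sum_{e\text{ leaves }W}z_e^+.$$

The corresponding quantity $\Phi'(W)$ for $P^{k+1}$ is at most 0, because there a circulation satisfies (9). Hence

$$\Delta\le\max_W\big(\Phi(W)-2\Phi'(W)\big).$$

The potentials depend on the bits $\sigma_e$, so we bound this expression for all potentials simultaneously. Fix $P^k$. The pair $(z^-,z^+)$ is constant on each face of an arrangement of at most $8n^4$ hyperplanes in the $2n$-dimensional space of the vectors $\log\pi$. Therefore, only $M=n^{O(n)}$ triples $(W,z^-,z^+)$ are possible.

Fix one of these triples. By (10), $z_e^\pm-2z_e'^{\,\pm}$ is zero if $z_e^\pm$ is even, and it is a uniformly random sign otherwise. Thus $\Phi(W)-2\Phi'(W)$ is a sum of at most $n^2$ independent random signs. The expected maximum of $M$ such sums is at most

$$\sqrt{2n^2\ln M}=O(n^{1.5}\sqrt{\log n}).$$

Now we apply Lemma 6. $\square$

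Problem $P^0$ has at most $8n^4$ cost coefficients, and each survives a halving with probability $\frac12$. For $k=\lceil\log(8n^4)\rceil$, the expected number of coefficients in $P^k$ is at most 1. We solve this problem by Lemma 6, starting from $\pi=1$ and $z=z^+$, where $\Delta$ is at most the number of coefficients. Then $O(\log n)$ applications of Lemma 7 lead back to $P^0$.

**Theorem 3.** *Every feasible instance of the integer problem can be solved in $O(n^{3.5}\log^{1.5}n+n^3\log\log h)$ expected steps, by a randomized algorithm whose answer is always correct.* $\square$

## 5 Exact Comparisons and a Lower Bound

Both results of this section use the fact that accurate sums imply accurate entries.

**Lemma 8.** *Any two scalings $y,y'$ of $A$ satisfy $\|y'-y\|\le n\,\|\partial y'-\partial y\|$.*

*Proof.* By symmetry, it suffices to consider an arc $e=(v,w)$ with $y'_e>y_e$. Let $W$ be the set of vertices where the ratio $\pi'/\pi$ is at least as large as at $v$. Then $e$ leaves $W$. The difference $y'-y$ is positive on all arcs that leave $W$ and negative on all arcs that enter it.

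Hence $y'_e-y_e$ is at most the sum of $\partial y'-\partial y$ over $W$. The sum over the complement of $W$ has the same absolute value, and one of the two sets has at most $n$ elements. $\square$

**Exact Comparisons.** Suppose that all data are integers between 0 and $2^\beta$, where $\beta\ge1$, and that an exact scaling $y^*$ exists. Its entries are algebraic numbers. We combine quadratic convergence with a separation bound, as Tiwari [22] did for sums of square roots.

We use the following case of the main theorem of Jeronimo, Perrucci and Tsigaridas [14]. Let a compact connected subset of $\mathbb R^k$, $k\ge2$, be defined by $m$ polynomial equations and weak inequalities, and let $g$ be a further polynomial. Assume that all these polynomials have degree at most 2 and integer coefficients of absolute value at most $C$, where $C\ge2k+2m$. Then the minimum of $g$ on the set is either zero or at least

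$$\big(2^{4+k/2}\,C\big)^{-k4^k}$$

in absolute value.

Take the $2n$ equations of an exact scaling and the inequalities $\lambda,\mu\ge0$, and fix one multiplier in each component of $G$ at 1. Every solution is positive, since the targets are. By Lemma 8 it yields the matrix $y^*$, which determines all multipliers. Our set is thus a single point.

For a fraction $p/q$ with integers $0\le p\le2^\beta$ and $1\le q\le2^\beta$, we choose $g=q\,a_{ij}\lambda_i\mu_j-p$. It follows that, for an absolute integer constant $c$,

$$y^*_{ij}=p/q\qquad\text{or}\qquad|y^*_{ij}-p/q|\ge\gamma:=2^{-\beta2^{cn}}.$$

The number $\gamma$ is obtained in $O(n+\log\beta)$ steps by repeated squaring. We apply Theorem 1 with $\varepsilon=\gamma/(3n)$. By Lemma 8, the resulting scaling satisfies $\|y-y^*\|\le\gamma/3$. If $|y_{ij}-p/q|<\gamma/2$, then $y^*_{ij}=p/q$. Otherwise, $y_{ij}$ and $y^*_{ij}$ lie on the same side of $p/q$.

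**Theorem 4.** *Suppose that an instance with integer data bounded by $2^\beta$ has an exact scaling. After $O(n^4+n^3\log\beta)$ steps, any entry of this scaling can be compared exactly, in $O(1)$ steps, with any fraction whose numerator and denominator are bounded by $2^\beta$.* $\square$

**The Lower Bound.** Already for $n=2$, scaling involves a square root. Lower bounds for approximating square roots are known, see [17]. We give a direct argument for our model, using a device of Newman [18].

**Theorem 5.** *A deterministic algorithm that uses only $+,-,\times,/$ and comparisons needs $(1-o(1))\log\log\frac1\varepsilon$ steps in the worst case, as $\varepsilon\to0$, to scale a positive $2\times2$ matrix to unit sums with error at most $\varepsilon$. This holds even if it may use real constants that depend on $\varepsilon$.*

*Proof.* Let $a_{11}=t^2$ with $1\le t\le2$, and let the other three entries be 1. The exact scaling has $y^*_{11}=t/(1+t)$ and $y^*_{12}=1/(1+t)$. For $\varepsilon<\frac1{24}$, Lemma 8 shows that the output satisfies $|y_{11}-ty_{12}|\le6\varepsilon$ and $y_{12}\ge\frac14$. Thus $R:=y_{11}/y_{12}$ is within $24\varepsilon$ of $t$.

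Suppose that $R$ is computed in at most $k$ steps. There are at most $3^k$ computation paths. On each of them, $R=P_1(t^2)/P_2(t^2)$ with coprime polynomials of degree at most $2^k$. The polynomial $U(t):=P_1(t^2)-tP_2(t^2)$ has a nonzero odd part, and its degree is at most $D:=2^{k+1}+1$. For every $t$ that follows this path, we have $R+t\ge1$ and

$$\prod_{\zeta}\frac{|t-\zeta|}{|t+\zeta|}=\left|\frac{U(t)}{U(-t)}\right|=\frac{|R-t|}{R+t}\le24\varepsilon,$$

where $\zeta$ runs over the complex roots of $U$, with multiplicity.

Some factor is therefore at most $\delta:=(24\varepsilon)^{1/D}$. If $\delta\le\frac12$, then $|t+\zeta|\le4+|t-\zeta|$ gives $|t-\zeta|\le8\delta$ for this root. In that case, $[1,2]$ is covered by $3^kD$ intervals of length $16\delta$. So in any case $1/\delta\le16\cdot3^kD$, which means that $\log\frac1\varepsilon=O(k2^k)$. $\square$

## 6 Length of the Numbers

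A count of steps can hide very long numbers. This does happen in Theorem 4, where $\varepsilon$ itself has exponentially many digits. We check that it does not happen in Theorems 1–3. Here "polynomial" refers to the length of the rational input, including $\varepsilon$.

We begin with the shortest path computations. A distance label is a quotient of two potentials, multiplied by the exponentiated costs along a path. An update leaves a potential unchanged, or replaces it by an old potential times $O(n)$ such costs or their reciprocals. (Arcs that Orlin's algorithm has contracted have reduced cost zero and count as parts of the paths.) Hence these lengths grow only additively. The flow values in Orlin's algorithm arise from the supplies by polynomially many additions, subtractions, and multiplications or divisions by small integers.

In the phases of Lemma 2, each potential is its initial value times $(1+\eta)^k$ for some integer $0\le k\le2N2^K$. By (4), this exponent is polynomial. All values of $y_e$ and $b'_v$ therefore have a common denominator of polynomial length. The flows and excesses share this denominator, because they are formed by additions and subtractions. Their magnitude is controlled by (3).

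The coefficients of $F$ come from a single Gaussian elimination, so they too have a common denominator of polynomial length. In (8), the entries of $d^{k+1}$ and $H_{k+1}$ are fixed polynomials of degree at most 5 in the entries of $d^k$ and $H_k$. Each iteration thus multiplies the length of a common denominator by at most 5 and adds a fixed polynomial amount. The values themselves stay bounded, by the proof of Lemma 5. After $k=\lceil\log\log\frac h\varepsilon\rceil$ iterations, the total growth factor is $O(5^k)=O(\log^3\frac h\varepsilon)$.

**Theorem 6.** *On rational input, the algorithms of Theorems 1–3 can be carried out in exact rational arithmetic, with numbers whose length is polynomial in the length of the input.* $\square$

Theorem 5 settles the dependence on $\varepsilon$ for fixed $n$, but it says nothing about the factor $n^3$. It also does not apply when rounding is allowed, so we leave open whether the term $\log\log h$ is needed for the integer problem.
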